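# Efficiency limits for ranked-set sampling with several characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract** In balanced ranked-set sampling with set size $m$, the efficiency of the sample mean relative to simple random sampling is at most $(m+1)/2$. We ask how much can be gained when one ranking must serve $d$ uncorrelated characteristics, making no assumption about how the ranking is done. We show that for fixed $d$ and $m\to\infty$, the $d$ relative efficiencies sum to at most $(1+o(1))m$, uniformly over populations and ranking rules. The sum can reach $md/(d+1)$, so no constant smaller than 1 works for all $d$. For finite $m>d$, we show that some characteristic has efficiency at most $e(m-1)/d$. For a suitable population, ranking within classes gives all $d$ characteristics efficiency of order $m/d$. No rule that sorts on a single score can give all of them efficiency above $3m/d^2+3$.

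**Keywords** Imperfect rankings · Judgment post-stratification · Majorization · Multiple characteristics · Relative efficiency

## 1 Introduction

Ranked-set sampling (RSS) was introduced by McIntyre (1952) as a way of trading cheap comparisons for expensive measurements. In balanced RSS with set size $m$, independent sets of $m$ units are ranked without being measured. One unit is then measured from each set, with every rank used equally often. Judgment post-stratification (JPS), due to MacEachern et al. (2004), collects the same kind of ranking information for the units in a simple random sample.

By a *ranking rule*, we mean any procedure, randomized or not, that assigns the labels $1,\ldots,m$, one each, to $m\ge2$ independent units from a population. The labels need not reflect any ordering. We write $X$ for a random unit and $X_{[i]}$ for the unit with label $i$. A *characteristic* is a real function $g$ of the unit with finite, positive variance. The balanced RSS mean of $g$ is unbiased, and its efficiency relative to the mean of a simple random sample of the same size is

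$$\mathrm{RE}(g)=\frac{\mathrm{Var}\,g(X)}{m^{-1}\sum_{i=1}^m\mathrm{Var}\,g(X_{[i]})}.$$

This ratio is also the large-sample relative efficiency of the standard JPS mean (Dastbaravarde et al. 2016).

The basic result for one characteristic is due to Takahasi and Wakimoto (1968). They showed that $\mathrm{RE}(g)\le(m+1)/2$ under perfect rankings, with equality for the uniform distribution. Most studies, however, record several characteristics on each measured unit, and a ranking that helps with one may do nothing for another. Patil et al. (1994) and Ridout (2003) studied ways of compromising among characteristics. Al-Saleh and Zheng (2002) and Chen and Shen (2003) proposed ranking $k^2$ units in two layers, which gives a ranking rule with $m=k^2$. These papers evaluate particular designs. We know of no earlier bound on what an arbitrary rule can do for $d$ uncorrelated characteristics, other than the bound $(m+1)/2$ for each one separately. That bound would allow a total efficiency of $d(m+1)/2$.

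Our main result is that, for fixed $d$, the total is at most $(1+o(1))m$ as $m\to\infty$. Thus, in large sets, each unit inspected is worth at most one measurement, and this value must be shared among all of the characteristics. The constant 1 is the best that holds for every $d$.

Our starting point is the work of Frey and Ozturk (2011), who found constraints that the in-stratum distribution functions satisfy at each point, however the ranking is done. Our argument also draws on the theory of random matching, since choosing a rule to minimize in-stratum variances is a matching problem. Ajtai et al. (1984), Caracciolo et al. (2014) and Ambrosio et al. (2019) studied the cost of matching for uniform planar populations, and Xu (2026) gave an exact formula for the expected cost of matching to fixed targets. We need instead a bound that depends on the population only through its covariance matrix.

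In Sect. 2, we turn the constraints of Frey and Ozturk (2011) into joint constraints on the efficiencies that hold for every $m$. In Sect. 3, we prove the bound on the total. In Sect. 4, we show that a fixed fraction of the total can be divided in any proportions, and we find the best equal division that is possible with a single score. Section 5 contains examples, and Sect. 6 describes what remains open.

## 2 The joint constraints

We begin with some notation. Let $(X,R)$ be a unit chosen at random from a ranked set, together with its label. Then $R$ is uniform on $\{1,\ldots,m\}$, and given $R=i$, the unit $X$ is distributed like $X_{[i]}$. Define

$$(Ag)(i)=E[g(X)\mid R=i],\qquad (A^*c)(x)=E[c(R)\mid X=x].$$

These operators are adjoint contractions between the $L^2$ spaces of $X$ and $R$. Set $D=A^*A$ and $T=AA^*$, so that $T$ is a symmetric $m\times m$ matrix. If $g$ has mean 0 and variance 1, then

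$$\langle g,Dg\rangle=\|Ag\|^2=1-1/\mathrm{RE}(g).\tag{1}$$

We write $(U,R_0)$, $A_0$, $D_0$ and $T_0$ for the same objects when a uniform population on $(0,1)$ is ranked perfectly. Thus $R_0-1$ is binomial $(m-1,U)$ given $U$.

Let $B$ be an event with probability $r$, and let $I$ be a set of labels. The number of units that lie in $B$ and have labels in $I$ exceeds neither $|I|$ nor the number of units in $B$. Taking expectations gives

$$P(X\in B,\ R\in I)\le P(U\le r,\ R_0\le|I|).\tag{2}$$

This is Theorem 1 of Frey and Ozturk (2011), applied to an indicator variable. Our first lemma iterates (2). The argument is a discrete version of the symmetrization method for comparing heat kernels (see Bérard 1986).

**Lemma 1** *For any ranking rule, any label $i$, and any integer $n\ge0$, we have $(T^n)_{ii}\le(T_0^n)_{11}$.*

*Proof* For a bounded nonnegative function $f$ of either the unit or the label, let $f^\downarrow$ be its nonincreasing rearrangement on $(0,1)$. We identify functions of the label with step functions on $(0,1)$. Integrating (2) over the level sets of bounded nonnegative functions $g$ and $c$ gives

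$$\langle Ag,c\rangle\le\langle A_0g^\downarrow,c^\downarrow\rangle.\tag{3}$$

Write $f\preceq f_0$ if $f_0$ is nonnegative and nonincreasing and $\int_0^rf^\downarrow\le\int_0^rf_0$ for all $r$. We use two standard facts. First, $\int_0^rf^\downarrow$ is the supremum of $\langle\varphi,f\rangle$ over functions $0\le\varphi\le1$ with mean $r$. Second, $f\preceq f_0$ implies that $\int hf^\downarrow\le\int hf_0$ for every nonnegative, nonincreasing $h$. Note also that $A_0$ and $A_0^*$ map nonincreasing functions to nonincreasing functions.

Suppose that $c\preceq c_0$. For any function $0\le\varphi\le1$ of the unit with mean $r$, (3) gives

$$\langle\varphi,A^*c\rangle\le\langle A_0\varphi^\downarrow,c^\downarrow\rangle\le\langle A_0\varphi^\downarrow,c_0\rangle=\langle\varphi^\downarrow,A_0^*c_0\rangle\le\int_0^rA_0^*c_0.$$

Thus $A^*c\preceq A_0^*c_0$. Exchanging the roles of units and labels shows that $g\preceq g_0$ implies $Ag\preceq A_0g_0$. By induction, $T^n1_{\{i\}}\preceq T_0^n1_{\{1\}}$. Taking $r=1/m$ proves the lemma. □

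To evaluate this bound, define $\lambda_0=1$, $\lambda_j=0$ for $j\ge m$, and

$$\lambda_j=\prod_{l=1}^j\frac{m-l}{m+l}\quad(1\le j<m),\qquad b_n=\sum_{j=1}^{m-1}(2j+1)\lambda_j^{n+1}.$$

Let $L_0,L_1,\ldots$ be the orthonormal Legendre polynomials on $(0,1)$, for which $L_j(0)^2=2j+1$. The first statement in the next lemma is known (Derriennic 1981).

**Lemma 2** *We have $D_0L_j=\lambda_jL_j$ for all $j$. For every integer $n\ge0$,*

$$m(T_0^n)_{11}=1+b_n\qquad\text{and}\qquad b_n\le\frac{m-1}{n+1}.$$

*Proof* We have $E[U^j\mid R_0=i]=i(i+1)\cdots(i+j-1)/\{(m+1)\cdots(m+j)\}$. By the formula for binomial factorial moments, $D_0$ therefore maps $u^j$ to $\lambda_ju^j$ plus terms of lower degree. Since $D_0$ is self-adjoint, $D_0L_j=\lambda_jL_j$.

The functions $c_j=A_0L_j/\sqrt{\lambda_j}$, $0\le j<m$, thus form an orthonormal eigenbasis for $T_0$. The polynomial $A_0^*c_j$ takes the value $c_j(1)$ at 0, so $c_j(1)^2=(2j+1)\lambda_j$. Hence $m(T_0^n)_{11}=\sum_j\lambda_j^nc_j(1)^2=1+b_n$.

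Now let $w_j=(m+j)\lambda_j$. Then $w_1=m-1$, $w_m=0$, and

$$w_j-w_{j+1}=(2j+1)\lambda_j,\qquad w_j+w_{j+1}=(2m-1)\lambda_j.$$

It follows that $b_n$ is a midpoint sum for $\int_0^{m-1}\{2w/(2m-1)\}^n\,dw$. The integrand is convex, so $b_n$ is at most the integral, which is at most $(m-1)/(n+1)$. □

The two lemmas give one joint constraint for each $n$. From here on, we write $\mathrm{RE}_k$ for $\mathrm{RE}(g_k)$.

**Theorem 1** *Let $g_1,\ldots,g_d$ be uncorrelated characteristics. For any ranking rule with set size $m$ and any integer $n\ge1$,*

$$\sum_{k=1}^d\left(1-\frac1{\mathrm{RE}_k}\right)^n\le b_n\le\frac{m-1}{n+1}.\tag{4}$$

*If $d<m$, then the harmonic mean of $\mathrm{RE}_1,\ldots,\mathrm{RE}_d$, and hence their minimum, is at most $e(m-1)/d$.*

*Proof* Standardize the characteristics so that $1,g_1,\ldots,g_d$ are orthonormal. The operator $D$ is positive semidefinite and fixes constants. By Jensen's inequality and the two lemmas,

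$$1+\sum_k\langle g_k,Dg_k\rangle^n\le1+\sum_k\langle g_k,D^ng_k\rangle\le\mathrm{tr}\,D^n=\mathrm{tr}\,T^n\le1+b_n.$$

Together with (1), this gives (4).

Let $1/x$ be the harmonic mean. Since $e(m-1)/d>2$, we may assume that $N=\lfloor1/x\rfloor\ge2$. Using (4) with $n=N-1$ and convexity, we get $d(1-x)^{N-1}\le(m-1)/N$. The function $Nt(1-t)^{N-1}$ increases on $[0,1/N]$, and $1/(N+1)<x\le1/N$. Thus

$$\frac{(m-1)x}{d}\ge Nx(1-x)^{N-1}\ge\left(\frac N{N+1}\right)^N>\frac1e,$$

which proves the theorem. □

Taking $n$th roots in (4) and letting $n\to\infty$ gives $1-1/\mathrm{RE}_k\le\lambda_1$. This is the bound $\mathrm{RE}_k\le(m+1)/2$ of Takahasi and Wakimoto (1968). At the other extreme, $b_1=(m-1)^2/(2m-1)$ is the square of the bound of Hartley and David (1954) for the mean of a standardized sample maximum.

## 3 The total efficiency

For $d<m$, Theorem 1 bounds the $k$th largest efficiency by $e(m-1)/k$, and hence the total by $e(m-1)(1+\log d)$. We now show that for fixed $d$ and large $m$, the factor $e(1+\log d)$ can be replaced by 1.

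The idea is to follow the errors made when each unit is replaced by its stratum mean. In the limit, these errors form a flow in $\mathbb R^d$ that carries the sampling noise of the set. The next lemma shows that such a flow has only one direction at almost every point. Its proof uses the planar case of Corollary 1.12 of De Philippis and Rindler (2016), which goes back to Alberti (1993):

> Let $\nu$ be a finite measure on $\mathbb R^2$, and let $v,v'\in L^1(\nu;\mathbb R^2)$. If the distributional divergences of $v\nu$ and $v'\nu$ are finite measures, then the restriction of $\nu$ to the set where $v$ and $v'$ are linearly independent is absolutely continuous with respect to Lebesgue measure.

The divergent series in the proof is the one responsible for the logarithm in planar matching (Caracciolo et al. 2014). Hino (2013) proved a related dimension bound for diffusions on self-similar fractals. We write $\mathcal C$ for the smooth functions on $\mathbb R^d$ with bounded first and second derivatives.

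**Lemma 3** *Let $\mu$ be a probability measure on $\mathbb R^d$ with finite second moments. Suppose that $H:L^2(\mu)\to L^2(\mu;\mathbb R^d)$ is a Hilbert–Schmidt operator such that*

$$\mathrm{Cov}_\mu(\varphi,\psi)=\int\nabla\varphi\cdot H\psi\,d\mu\qquad\text{for all }\varphi\in\mathcal C,\ \psi\in L^2(\mu).\tag{5}$$

*Then for any $\psi,\psi'\in L^2(\mu)$, the vectors $H\psi(y)$ and $H\psi'(y)$ are linearly dependent for $\mu$-almost every $y$.*

*Proof* We may assume that $d\ge2$. Let $\Pi$ be the projection onto any two coordinates, and let $\nu$ be the image of $\mu$ under $\Pi$. We first show that $\nu$ is singular, and we then deduce that the corresponding $2\times2$ minor vanishes.

Suppose that $\nu$ is not singular. Then some square of side $2\pi$ contains a Borel set $B$ on which $\nu$ has a bounded density and for which $\beta=\nu(B)>0$. Extend (5) bilinearly to complex functions, and for $z\in\mathbb Z^2$, set

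$$\psi_z(y)=1_B(\Pi y)e^{\mathrm iz\cdot\Pi y},\qquad\varphi_z(y)=e^{-\mathrm iz\cdot\Pi y}.$$

By Parseval's identity, the map $(a_z)\mapsto\sum a_z\psi_z$ is bounded from $\ell^2$ to $L^2(\mu)$. Since $H$ is Hilbert–Schmidt, $\sum_z\|H\psi_z\|^2<\infty$. On the other hand, (5) gives

$$|z|\,\|H\psi_z\|\ge\left|\beta-\int\varphi_z\,d\mu\int\psi_z\,d\mu\right|.$$

By the Riemann–Lebesgue lemma, the right side tends to $\beta$ as $|z|\to\infty$. Since $\sum_{z\ne0}|z|^{-2}=\infty$, we have a contradiction. Thus $\nu$ is singular.

Let $N(y)$ be the $2\times2$ matrix with columns $\Pi H\psi(y)$ and $\Pi H\psi'(y)$. For bounded $\chi$, define $N_\chi(x)=E_\mu[\chi N\mid\Pi y=x]$. Take $\chi\in C_c^\infty(\mathbb R^d)$, and let $v$ be the first column of $N_\chi$. For $\zeta\in C_c^\infty(\mathbb R^2)$, applying (5) to $\chi\cdot(\zeta\circ\Pi)$ gives

$$\int\nabla\zeta\cdot v\,d\nu=\mathrm{Cov}_\mu\big(\chi\cdot(\zeta\circ\Pi),\psi\big)-\int(\zeta\circ\Pi)\,\nabla\chi\cdot H\psi\,d\mu.$$

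The right side is bounded by a constant times $\sup|\zeta|$, so the divergence of $v\nu$ is a finite measure. The same holds for the second column. Since $\nu$ is singular, the result quoted above shows that $\det N_\chi=0$ $\nu$-almost everywhere.

Every indicator $1_G$ is a limit in $L^2(\mu)$ of such functions $\chi$, and then $N_\chi\to N_{1_G}$ in $L^1(\nu)$. Hence $\det N_{1_G}=0$ almost everywhere as well. Now let $G=\{y:N(y)\in\mathcal B\}$, where $\mathcal B$ is a closed ball that contains only invertible matrices. By convexity, $N_{1_G}(x)$ equals $\mu(G\mid\Pi y=x)$ times a matrix in $\mathcal B$. This forces $\mu(G)=0$. Countably many such balls cover the invertible matrices, so $\det N=0$ $\mu$-almost everywhere. Since $\Pi$ was arbitrary, the lemma follows. □

Let $S(m,d)$ be the supremum of $\mathrm{RE}_1+\cdots+\mathrm{RE}_d$ over all populations, all choices of $d$ uncorrelated characteristics, and all ranking rules with set size $m$.

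**Theorem 2** *For every fixed $d$,*

$$\limsup_{m\to\infty}\frac{S(m,d)}m\le1.$$

*Moreover, $S(m,d)\ge md/(d+1)$ for all $m$ and $d$.*

*Proof* Since $1-(m-l)/(m+l)\le2l/m$, we have

$$1-\lambda_j\le j(j+1)/m.\tag{6}$$

Rank a uniform population perfectly, and take $g_k=L_k$. By (1), (6) and Lemma 2, $\mathrm{RE}_k\ge m/\{k(k+1)\}$. Summing over $k$ gives the lower bound.

For the upper bound, consider any sequence of populations, characteristics and rules with $m\to\infty$. It suffices to find a subsequence along which $\limsup m^{-1}\sum_k\mathrm{RE}_k\le1$. We do this in four steps.

*Step I: Reduction.* Standardize the characteristics, and let $V$ be their average in-stratum covariance matrix. Every nonzero linear combination has efficiency at most $(m+1)/2\le m$, so the eigenvalues of $mV$ are at least 1. Since $\sum_k1/V_{kk}\le\mathrm{tr}\,V^{-1}$, rotating the characteristics to make $V$ diagonal cannot decrease the total.

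After this rotation, pass to a subsequence on which $m/\mathrm{RE}_k\to v_k\in[1,\infty]$ for each $k$. Characteristics with $v_k=\infty$ contribute nothing in the limit. We discard them and let $d$ denote the number that remain, which we may assume is positive. We must show that

$$s\equiv\sum_{k=1}^d1/v_k\le1.$$

*Step II: A limiting population.* We check that no variance is lost in the limit. Let $g$ be one of the characteristics, so that $1/\mathrm{RE}(g)\le C/m$ for a constant $C$. Since $(1-t^n)^2\le n(1-t)$ on $[0,1]$, (1) gives $\|g-D^ng\|^2\le Cn/m$. Also, $D^ng=A^*T^{n-1}Ag$. By the Cauchy–Schwarz inequality and Lemmas 1 and 2,

$$\|D^ng\|_\infty^2\le m\max_i(T^{2n-2})_{ii}\le1+m/n.$$

Take $n=\lceil\delta m\rceil$ and $K=(1+1/\delta)^{1/2}$. Then $\limsup_mE(|g(X)|-K)_+^2\le C\delta$. As $\delta>0$ is arbitrary, the variables $g(X)^2$ are uniformly integrable along the sequence.

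Let $Y=(g_1(X)/v_1,\ldots,g_d(X)/v_d)$. Along a further subsequence, the law of $Y$ converges weakly to a measure $\mu$ with mean 0 and covariance matrix $\mathrm{diag}(v_k^{-2})$.

Let $Y_{[1]},\ldots,Y_{[m]}$ be the values of $Y$ in a single ranked set, and put $c_i=EY_{[i]}$ and $\Delta_i=Y_{[i]}-c_i$. Then

$$\sum_{i=1}^mE|\Delta_i|^2=\sum_{k=1}^d\frac m{v_k^2\,\mathrm{RE}_k}\longrightarrow s.\tag{7}$$

In particular, $E|Y-c_R|^2\to0$, so the uniform distribution on $c_1,\ldots,c_m$ also converges weakly to $\mu$.

*Step III: The flow.* For bounded continuous vector fields $w$, and for functions $\psi$ that are either bounded and continuous or in $\mathcal C$, define

$$J_m(w)=\frac1{\sqrt m}\sum_iw(c_i)\cdot\Delta_i,\qquad Z_m(\psi)=\frac1{\sqrt m}\sum_i\{\psi(Y_{[i]})-E\psi(Y)\}.$$

The sum $Z_m(\psi)$ does not depend on the ranking. It is a normalized sum of $m$ independent, identically distributed terms. For bounded continuous $w$ and $\psi$, the sequence $E[J_m(w)Z_m(\psi)]$ is bounded by (7). Let $\Lambda(w,\psi)$ be its value under a fixed Banach limit, so that $\Lambda$ is bilinear.

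Suppose that $\psi_1,\ldots,\psi_N$ are bounded and continuous and that their Gram matrix in $L^2(\mu)$ has no eigenvalue above 1. The covariance matrix of the $Z_m(\psi_l)$ then has no eigenvalue above $1+o(1)$. Bessel's inequality gives, uniformly in $i$,

$$\sum_l\big|E[\Delta_iZ_m(\psi_l)]\big|^2\le(1+o(1))E|\Delta_i|^2.$$

Combining this with (7) and the Cauchy–Schwarz inequality, we obtain

$$\sum_{l=1}^N\Lambda(w_l,\psi_l)\le\sqrt s\left(\sum_{l=1}^N\int|w_l|^2\,d\mu\right)^{1/2}.\tag{8}$$

The case $N=1$ shows that $\Lambda(w,\psi)=\int w\cdot H\psi\,d\mu$ for a bounded operator $H:L^2(\mu)\to L^2(\mu;\mathbb R^d)$. Now take the $\psi_l$ from an orthonormal basis of bounded continuous functions, and let $w_l$ approach $H\psi_l$. Then (8) shows that $H$ is Hilbert–Schmidt, with

$$\|H\|_{\mathrm{HS}}^2\le s.\tag{9}$$

We next verify (5). For $\varphi\in\mathcal C$, Taylor expansion about the points $c_i$ gives

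$$Z_m(\varphi)-J_m(\nabla\varphi)=\varepsilon_m-E\varepsilon_m,\qquad|\varepsilon_m|\le C_\varphi\,m^{-1/2}\sum_i|\Delta_i|^2.$$

By (7), this difference tends to 0 in $L^1$. Both $Z_m(\varphi)$ and $J_m(\nabla\varphi)$ are bounded in $L^2$, so the difference also tends to 0 in $L^{4/3}$. For bounded continuous $\psi$, the variables $Z_m(\psi)$ are bounded in $L^4$. Therefore

$$\Lambda(\nabla\varphi,\psi)=\lim_mE[Z_m(\varphi)Z_m(\psi)]=\mathrm{Cov}_\mu(\varphi,\psi).$$

By continuity, (5) holds for all $\psi\in L^2(\mu)$.

*Step IV: The trace.* The functions $\psi_k(y)=v_ky_k$ are orthonormal in $L^2(\mu)$. Let $\Gamma(y)$ be the $d\times d$ matrix with columns $H\psi_k(y)$. By Lemma 3, $\Gamma$ has rank at most one almost everywhere. The trace of such a matrix is at most its Frobenius norm $\|\Gamma\|_F$. Using (5) with $\varphi(y)=y_k$, and then (9), we find that

$$s=\sum_k\mathrm{Cov}_\mu(y_k,\psi_k)=\int\mathrm{tr}\,\Gamma\,d\mu\le\left(\int\|\Gamma\|_F^2\,d\mu\right)^{1/2}\le\|H\|_{\mathrm{HS}}\le\sqrt s.$$

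Thus $s\le1$, which proves the theorem. □

## 4 Dividing the total

In the Legendre example, about half of the available total goes to the first characteristic. Our next theorem shows that other divisions are possible. The rule that it uses sorts the units into classes and then ranks them within each class. Define the increasing function

$$\eta(n)=\frac{2n}{3+31/\sqrt n}.$$

**Theorem 3** *Let $n_0\ge n_1\ge\cdots\ge n_d\ge1$ be integers with sum at most $m$. There exist a population, a ranking rule with set size $m$, and uncorrelated characteristics $g_1,\ldots,g_d$ such that $\mathrm{RE}_k\ge\eta(n_k)$ for $k=1,\ldots,d$.*

*Proof* Let $X$ be uniform on a circle of circumference $m$, and choose disjoint arcs of lengths $n_0,\ldots,n_d$. Let $h_k$ decrease linearly from 1 to 0 along arc $k$ and vanish elsewhere. Reserve labels $(k,1),\ldots,(k,n_k)$ for arc $k$. Give label $(k,r)$ to the $r$th unit along that arc if there is one, and assign the remaining labels to the remaining units at random.

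Let $\mathcal G$ be the $d$-dimensional space of functions $g=\sum_ka_kh_k$ with $\sum_ka_kn_k=0$. Such a function has mean 0 and satisfies

$$m\,\mathrm{Var}\,g(X)=\sum_ka_k^2n_k/3.\tag{10}$$

Predict $g$ by $a_k(1-r/n_k)$ at label $(k,r)$ and by 0 at unreserved labels. The expected sum of squared prediction errors in a set is an upper bound for $\sum_i\mathrm{Var}\,g(X_{[i]})$. We bound the coefficient of $a_k^2$ in this sum, writing $n=n_k$.

First consider the units that receive labels in order. Let $\tau_r$ be the distance around the circle from the start of arc $k$ to the $r$th unit. Since $\tau_r/m$ is a uniform order statistic,

$$E(\tau_r-r)^2=\frac{m^2r(m+1-r)}{(m+1)^2(m+2)}+\frac{r^2}{(m+1)^2}\le r.$$

These units therefore contribute at most $n^{-2}\sum_{r\le n}r=(n+1)/(2n)$.

For the remaining units, we bound each squared error by twice the squared value plus twice the squared prediction. Let $n+Q$ be the number of units in arc $k$. Given $Q>0$, the values of $h_k$ for the surplus units are the $Q$ smallest of $n+Q$ independent uniform variables. Their squares have expected sum

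$$\frac{Q(Q+1)(Q+2)}{3(n+Q+1)(n+Q+2)}.$$

Given $Q<0$, the values $(1-r/n)^2$ at the vacant labels sum to at most $|Q|^3/(3n^2)$. Since $Q$ is a centered binomial variable, $EQ^2\le n$ and $EQ^4\le4n^2$. Hence $E[|Q|(|Q|+1)(|Q|+2)]\le7n^{3/2}$, and the surplus units and vacant labels contribute at most $14/(3\sqrt n)$.

Adding the two contributions, we get

$$\sum_i\mathrm{Var}\,g(X_{[i]})\le\sum_ka_k^2\left(\frac12+\frac{31}{6\sqrt{n_k}}\right)=\sum_k\frac{a_k^2n_k}{3\eta(n_k)}.\tag{11}$$

By (10) and (11), $\mathrm{RE}(g)\ge\eta(n_k)$ for all nonzero $g$ in the $k$-dimensional subspace of $\mathcal G$ where $a_l=0$ for $l>k$. Choose a basis of $\mathcal G$ that diagonalizes both the overall variance and the average in-stratum variance, and order it by decreasing efficiency. The Courant–Fischer theorem then gives $\mathrm{RE}_k\ge\eta(n_k)$. □

Given fixed shares $p_1\ge\cdots\ge p_d>0$ that sum to 1, we may take $n_k=\lfloor mp_k/(1+p_1)\rfloor$ and $n_0=n_1$. As $m\to\infty$, characteristic $k$ then has efficiency at least $(1/3-o(1))p_km$.

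Equal shares are of particular interest. Let $M(m,d)$ be defined like $S(m,d)$, but with $\min_k\mathrm{RE}_k$ in place of the sum. Take $n_k=\lfloor m/(d+1)\rfloor$ for all $k$, and note that $\eta(n)\ge n/17$. Theorems 1 and 3 give

$$\frac m{68d}\le M(m,d)\le\frac{e(m-1)}d\qquad\text{for all }d<m.$$

For fixed $d$, Theorems 2 and 3 give

$$\frac2{3(d+1)}\le\liminf_{m\to\infty}\frac{M(m,d)}m\le\limsup_{m\to\infty}\frac{M(m,d)}m\le\frac1d.\tag{12}$$

The usual way of ranking cannot divide the total so evenly when $d$ is large. We say that a rule uses a *single score* if each unit has a real score, the pairs of units and scores are independent and identically distributed, and the units are sorted by score with ties broken at random. This covers ranking on a concomitant variable, on an index that combines several characteristics, or on a value observed with error as in Dell and Clutter (1972).

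**Theorem 4** *Over all populations, all choices of $d$ uncorrelated characteristics, and all single-score rules with set size $m$, the largest possible value of $\min_k\mathrm{RE}_k$ is*

$$M_1(m,d)=\frac d{\sum_{j=1}^d(1-\lambda_j)}.$$

*This value satisfies*

$$0\le M_1(m,d)-\frac{3m}{(d+1)(d+2)}\le3.\tag{13}$$

*Proof* By the randomized probability integral transform, we may take the score to be a uniform variable $U$. Given $U$, the label is independent of the unit. Thus $A=A_0K$, where $Kg=E[g(X)\mid U]$ is a contraction that preserves means. For standardized characteristics, Lemma 2 gives

$$\sum_k\|Ag_k\|^2=\sum_{j\ge1}\lambda_j\theta_j,\qquad\theta_j=\sum_k\langle Kg_k,L_j\rangle^2.$$

By Bessel's inequality, $\theta_j\le1$ and $\sum_j\theta_j\le d$. Since the $\lambda_j$ are nonincreasing, (1) gives $\sum_k1/\mathrm{RE}_k\ge\sum_{j=1}^d(1-\lambda_j)$. Hence $\min_k\mathrm{RE}_k\le M_1(m,d)$.

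To obtain equality, rank a uniform population perfectly. By the theorem of Horn (1954), every symmetric matrix is orthogonally similar to one with constant diagonal. The span of $L_1,\ldots,L_d$ therefore has an orthonormal basis whose members all have efficiency $M_1(m,d)$.

Finally, for $j<m$ we have $1/\lambda_j=\prod_{l\le j}\{1+2l/(m-l)\}\ge1+j(j+1)/m$. Together with (6), this gives

$$\frac{j(j+1)}{m+d(d+1)}\le1-\lambda_j\le\frac{j(j+1)}m\qquad(1\le j\le d).$$

Summing over $j$ proves (13). □

## 5 Some examples

Two examples illustrate the bounds, one for a set size used in practice and one for large sets.

*Example 1* Suppose that $m=5$, so that a single characteristic can have efficiency 3. Here $(\lambda_1,\ldots,\lambda_4)=(2/3,\,2/7,\,1/14,\,1/126)$, which gives $b_1=16/9$ and $b_2\approx1.008$. By (4) with $n=2$, one of any three uncorrelated characteristics has efficiency below 2.38. By (4) with $n=1$, one of any four has efficiency at most 1.8. For single-score rules, the exact limits are $M_1(5,3)\approx1.52$ and $M_1(5,4)\approx1.35$.

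*Example 2* Suppose that $d=20$ and that $m\to\infty$, and ignore terms of order $o(m)$. Applied to each characteristic separately, the classical bound allows a total efficiency of $10m$. By Theorem 2, the largest possible total lies between $20m/21$ and $m$. By (12), the best efficiency that can be given to all 20 characteristics at once lies between $m/31.5$ and $m/20$. By (13), the best that a single score can give to all of them is $m/154$.

## 6 Conclusions and possible extensions

We have shown that the gains from balanced RSS must be shared among uncorrelated characteristics, however the ranking is done. For any fixed number of characteristics, their efficiencies asymptotically sum to at most the set size. For every $d<m$, the best common efficiency is of order $m/d$, while for single-score rules it is of order $1+m/d^2$. As with the bound of Takahasi and Wakimoto (1968), the upper bounds hold for all populations, but the lower bounds come from specially chosen ones.

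Several questions remain open. For a given $d\ge2$, we have located the asymptotic constant for $S(m,d)/m$ only between $d/(d+1)$ and 1. The lower value is correct for $d=1$, and we conjecture that it is correct in general. The constants in (12) also do not match. The proof of Theorem 2 uses compactness, so it gives no rate of convergence and does not allow $d$ to grow with $m$. When $d<m$ does grow, we do not know whether the logarithm can be removed from the bound $e(m-1)(1+\log d)$. Finally, our results concern the balanced sample mean. Unbalanced allocations can do better for skewed populations, and it would be useful to know the corresponding limits for them.
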